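# Multiscale Markov Decision Problems: Sharp Rates for Compression and Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiscale planning replaces each cluster of a Markov decision process by a library of coarse actions on its bottleneck states. We determine how large that library must be if it is to lose at most $\varepsilon$ of the normalized value in every surrounding problem. For each fixed number $k$ of bottlenecks, our bounds match up to constant factors in the accuracy $\varepsilon$, the horizon $H$ and the number of compressed clusters. With arbitrarily many clusters, the optimal size is at most of order $1/\varepsilon$ for $k=2$. It is of order $\varepsilon^{-1}\log H$ for $k=3$, and of order $\varepsilon^{-(k-1)/2}H^{(k-3)/4}$ for $k\ge4$. With a bounded number of clusters, the dependence on $H$ is polylogarithmic for every $k$. The lower bounds apply to every representation of a cluster. We also give an algorithm that solves only coarse and single-cluster problems, certifies its answers, and builds libraries of nearly optimal size over any sequence of tasks.

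## 1. Introduction

A hierarchical planner solves a sub-task in advance and reuses the solution in many larger problems. Bouvrie and Maggioni (2012) develop this idea into a multiscale framework. They divide the statespace into clusters joined at bottlenecks, and replace each cluster by coarse actions that run local policies from one bottleneck to the next. The result is again a Markov decision process (MDP), so the step can be repeated, and compressed clusters can be transferred to new problems.

The usefulness of this scheme depends on how many local policies must be kept. The best behavior inside a cluster depends on the values at its bottlenecks, which are unknown when the cluster is compressed. Bouvrie and Maggioni generate a pool of policies and anticipate that it will be small, but bound neither its size nor its loss. The classical guarantee comes from a mesh over the bottleneck values (Hauskrecht et al., 1998; Parr, 1998). It uses $(H/\varepsilon)^{O(k)}$ policies, because an error made in a cluster may be repeated $H$ times.

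This paper determines the worst-case number. Suppose that at most $m$ clusters are compressed, each with $k$ bottlenecks. Put $\Lambda=\min\{m,\sqrt H\}$. The necessary and sufficient library size is of order

$$
F_k(\varepsilon,H,m)=
\begin{cases}
\min\{\varepsilon^{-1},\ \sqrt{\varepsilon^{-1}\log H}\}, & k=2,\\[2pt]
\varepsilon^{-1}\log H, & k=3,\\[2pt]
\varepsilon^{-(k-1)/2}\,\Lambda^{(k-3)/2}\,\log^{k-2}(2H/\Lambda^2), & k\ge4.
\end{cases}
$$

Thus a room with two doors can be compressed independently of the horizon, and a third door costs a logarithm. A room with four doors needs about $\varepsilon^{-3/2}\log^2H$ coarse actions when it is compressed alone, but about $\varepsilon^{-3/2}H^{1/4}$ when it is one of many.

There are two main contributions:

- The first is the sharp compression rate above. It rests on a local criterion that controls how errors accumulate across visits and across clusters.
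- The second concerns transfer. The same criterion certifies a transferred library and repairs it when necessary, with a bound on the total number of repairs over all future tasks. No other representation of a cluster saves more than a logarithmic factor in space.

Section 2 gives definitions, Section 3 treats compression, and Section 4 treats transfer. Related work and open questions appear in Sections 5 and 6. Two geometric proofs are collected in the Appendix.

## 2. Background and Preliminaries

### 2.1 Markov Decision Processes

All MDPs are finite, and discounts may depend on states and actions. An action $a$ at a state $s$ has an expected reward $r_a$ and weights $q_a(s')\ge0$, each a transition probability multiplied by a discount factor. Its *duration* is $t_a=1-\sum_{s'}q_a(s')$. The MDP has *horizon* $H\geq 2$ if every action satisfies

$$t_a\ge 1/H,\qquad 0\le r_a\le t_a. \tag{1}$$

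An ordinary MDP with discount $\gamma=1-1/H$ and rewards in $[0,1]$ takes this form after its rewards are multiplied by $1-\gamma$. Our lower bounds use only MDPs of this ordinary kind. Under (1), the optimal value function $V^*$ takes values in $[0,1]$.

The *profile* of $a$ is $x=(\rho,p)$, where $\rho=r_a/t_a$ and $p_j=q_a(s_j)/t_a$ for the states $s_j\ne s$. Thus $0\le\rho\le1$, $p\ge0$ and $\sum_jp_j\le H$. For a function $W$ on states, put $v=W(s)$ and $\eta_j=W(s_j)-W(s)$. Then

$$
\frac{r_a+\sum_{s'}q_a(s')W(s')-W(s)}{t_a}=\rho-v+p\cdot\eta=:A(x;v,\eta).
$$

We call this the *advantage* of $a$ under $W$, and call $y=(v,\eta)$ a *test*.

We use the standard comparison principle. If every state has an action of nonnegative advantage under $W$, then $V^*\ge W$. If every action has nonpositive advantage, then $V^*\le W$.

### 2.2 Clusters and Coarse Actions

A *cluster* consists of interior states, $k$ boundary states called *bottlenecks*, and a set of actions. It owns all actions at its interior states and some of the actions at its bottlenecks. These actions lead only to states of the cluster, and no other action leads to its interior.

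A *world* is an MDP with designated clusters. Different clusters share no actions, and a state they share must be a bottleneck of each. The rest of the world is arbitrary.

A *coarse action* starts at a bottleneck with an action of the cluster, and follows a local policy until it next reaches a bottleneck. Its reward is the expected discounted reward, and its weights are the discounted arrival probabilities. If discounting is read as random termination, its duration is the probability of terminating before arrival. It follows that (1) holds again.

A *library* is a finite set of coarse actions, with at least one at each bottleneck where the cluster owns an action. To *compress* a world, delete the interiors and actions of its clusters and insert their libraries. The resulting optimal value $\widetilde V$ is attainable in the original world. The *loss* is the maximum of $V^*-\widetilde V$ over the retained states. Keeping all deterministic stationary local policies gives loss zero.

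Let $N_k(\varepsilon,H,m)$ be the least $N$ with the following property. Each cluster with $k$ bottlenecks and horizon $H$ can be assigned a library of size at most $N$, so that every world of horizon $H$ with at most $m$ such clusters has loss at most $\varepsilon$. The library may depend on the cluster, including its rewards, but not on the world.

### 2.3 Notation

We write $d=k-1$ and $L=\log H$, so a coarse action has a profile in $[0,1]\times[0,H]^d$. Constants in $O$, $\Omega$ and $\asymp$ depend only on $k$. Running times count arithmetic operations.

## 3. Compression of Multiscale Markov Decision Processes

**Theorem 1.** *For every $k\ge2$ there are $\varepsilon_0>0$ and $H_0$ such that, for all $\varepsilon\le\varepsilon_0$, $H\ge H_0$ and $m\ge1$,*

$$N_k(\varepsilon,H,m)\asymp F_k(\varepsilon,H,m).$$

*The upper bound is attained by deterministic stationary local policies. The lower bound allows arbitrary local policies.*

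The proof has three steps:

- *Step 1.* **Localize** the loss to a condition at each bottleneck.
- *Step 2.* **Select** few policies that meet this condition.
- *Step 3.* **Construct** worlds in which smaller libraries fail.

### 3.1 Step 1: A Local Criterion

Define the *tolerance*

$$
T(x;y)=1+\sum_jp_j\eta_j^2+\frac1m\sum_jp_j|\eta_j|.
$$

A profile $x$ *$\delta$-serves* a test $y$ if $A(x;y)\ge-\delta T(x;y)$.

Let $\mathcal X$ be a finite set of profiles. A *contact* of $\mathcal X$ is a pair $(x,y)$ with $x\in\mathcal X$ and $y\in[0,1]\times[-1,1]^d$ such that

$$A(x;y)=0=\max_{x'\in\mathcal X}A(x';y).$$

For a cluster and a bottleneck $b$ where it owns an action, let $\mathcal X_b$ be the set of profiles of its deterministic stationary coarse actions at $b$.

**Proposition 2.** *Consider a world with at most $m$ clusters, each with at most $k$ bottlenecks, and let $\delta\le1/(2k+4)$. Each of the following conditions implies that the loss is at most $(4k+8)\delta$.*

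*(a) For every cluster and bottleneck $b$, the test of every contact of $\mathcal X_b$ is $\delta$-served by a library action at $b$.*

*(b) For every cluster and bottleneck $b$, all $x\in\mathcal X_b$ satisfy $A(x;\tilde y)\le\delta T(x;\tilde y)$, where $\tilde y$ is the test at $b$ defined by $\widetilde V$.*

**Proof.** Let $\mathcal B$ be the set of all bottlenecks, so that $|\mathcal B|\le km$. Put $V=V^*$ in case (a) and $V=\widetilde V$ in case (b). Define

$$
\Phi(v)=v+2\delta\Big(v^2+\frac1m\sum_{b\in\mathcal B}|v-V(b)|\Big)-(4k+8)\delta .
$$

Let $\kappa(v)$ be the average of the two one-sided derivatives of $\Phi$. On $[0,1]$ we have

$$
|\kappa-1|\le(2k+4)\delta\le1,\qquad (2k+6)\delta\le v-\Phi(v)\le(4k+8)\delta .
$$

Convexity gives $\Phi(v+\eta)-\Phi(v)\ge\kappa\eta$. When $v=V(b)$ for some $b\in\mathcal B$, the right side can be increased by $2\delta(\eta^2+|\eta|/m)$.

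Consider an action with advantage $A$ under $V$, and use $p\cdot\eta=A+v-\rho$. Its advantage under $\Phi\circ V$ is at least

$$
(v-\Phi(v))+(1-\kappa)(\rho-v)+\kappa A\ \ge\ 2\delta+\kappa A .
$$

At a bottleneck this improves to $2\delta T+\kappa A$.

For (a), fix an optimal deterministic policy of the original world and consider a retained state. If its optimal action belongs to no cluster, that action survives compression and has $A=0$. Otherwise the optimal policy defines a contact. Some library action then has $A\ge-\delta T$, and hence $2\delta T+\kappa A\ge0$. Comparison gives $\widetilde V\ge\Phi\circ V^*$.

For (b), repeat the calculation with the concave function $2v-\Phi(v)$. Advantages are now at most $-2\delta+(2-\kappa)A$, and at most $-2\delta T+(2-\kappa)A$ at bottlenecks. These bounds are nonpositive for all actions outside the clusters and for all members of each $\mathcal X_b$. Comparison in the world that keeps all of $\mathcal X_b$ gives $V^*\le2\widetilde V-\Phi\circ\widetilde V$. ∎

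### 3.2 Step 2: Selecting Policies

**Proposition 3.** *Let $\mathcal X$ be a finite set of profiles and let $0<\delta\le1$.*

*(a) Some $O(F_k(\delta,H,m))$ members of $\mathcal X$ together $\delta$-serve the tests of all contacts.*

*(b) The contacts can be divided into $O(F_k(\delta,H,m)+L^d)$ classes so that, within a class, every profile $\delta$-serves every test. For $k\le3$, the stronger inequality $A\ge-\delta$ holds within each class.*

The proof is in Appendix A. Apply part (a) to each $\mathcal X_b$ with $\delta=\varepsilon/(4k+8)$. Proposition 2(a) then gives the upper bound in Theorem 1.

### 3.3 Step 3: Worlds That Accumulate Error

Let $\mathcal X$ be a nonempty finite set of profiles with $\sum_jp_j\le H-1$. The cluster $\mathsf c(\mathcal X)$ has bottlenecks $b_0,\dots,b_d$, no interior, and discount $\gamma=1-1/H$. For each $(\rho,p)\in\mathcal X$ it has an action at $b_0$ with unnormalized reward $\rho$. This action moves to $b_j$ with probability $p_j/(H-1)$ and otherwise stays at $b_0$. Its profile is $(\rho,p)$, and every coarse action has its profile in the convex hull of $\mathcal X$.

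Call a sequence of tests $y_i=(v_i,\eta_i)$, $1\le i\le R$, *admissible* if

$$
\tfrac18\le v_1<\dots<v_R\le\tfrac78,\qquad v_{i-1}\le v_i+\eta_{ij}\le v_{i+1}\quad\text{for all }i,j,
$$

where $v_0=0$ and $v_{R+1}=1$. Given $R$ and $\delta\le1$, say that $x$ is *close* to $y$ if

$$
A(x;y)>-\delta\Big(1+\frac1R\sum_jp_j|\eta_j|\Big). \tag{2}
$$

**Proposition 4.** *Every admissible sequence determines a way of connecting $R$ copies of $\mathsf c(\mathcal X)$, independent of $\mathcal X$, with a state $e_1$ such that:*

*(a) If every $y_i$ has some $x\in\mathcal X$ with $A(x;y_i)\ge0$, then $V^*(e_1)\ge v_1$.*

*(b) If no $x\in\mathcal X$ is close to any $y_i$, then $V^*(e_1)\le v_1-\delta/256$.*

**Proof.** Let $e_i$ be the state $b_0$ of copy $i$, and let $b_{ij}$ be its other bottlenecks. Add absorbing states $e_0$ and $e_{R+1}$ with values $0$ and $1$.

Give $b_{ij}$ one action, with unnormalized reward $u_{ij}=v_i+\eta_{ij}$. It moves either to $e_i$ or to the neighbor $e_{i\pm1}$ indicated by the sign of $\eta_{ij}$. Choose the probabilities so that the expected level $v$ of the destination is $u_{ij}$.

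The function equal to $v_i$ at $e_i$ and to $u_{ij}$ at $b_{ij}$ gives all added actions advantage zero. Comparison proves (a).

For (b), set $\xi=\delta/4$ and

$$
\psi(v)=\frac1R\sum_{i=1}^R\min\{v(1-v_i),\ v_i(1-v)\}.
$$

This function vanishes at $0$ and $1$, lies in $[0,1/4]$, and satisfies $\psi(v_1)\ge1/64$. It is linear between consecutive levels. Its slope lies in $[-1,1]$ and drops by $1/R$ at each $v_i$. Define

$$W(e_i)=v_i-\xi\psi(v_i),\qquad W(b_{ij})=u_{ij}-\gamma\xi\psi(u_{ij}).$$

All added actions again have advantage zero. If $\kappa$ is the right slope of $\psi$ at $v_i$, then

$$
W(b_{ij})-W(e_i)\le(1-\xi\kappa)\eta_{ij}+\frac{\xi|\eta_{ij}|}R+\frac{\xi}{4H}.
$$

An action at $e_i$ has $A=A(x;y_i)<0$, and its advantage under $W$ is at most

$$
(1-\xi\kappa)A+\xi\kappa(\rho-v_i)+\frac\xi2+\frac\xi R\sum_jp_j|\eta_{ij}|
\ \le\ \frac A2+2\xi\Big(1+\frac1R\sum_jp_j|\eta_{ij}|\Big)\ \le\ 0 .
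$$

Hence $V^*\le W$. ∎

**Proposition 5.** *For small $\delta$ and large $H$, there are an integer $R\le m$, a convex set $\mathcal K$ of profiles with $\sum_jp_j\le H-1$, and $N_0=\Omega(F_k(\delta,H,m))$ nonempty finite subsets of $\mathcal K$, called blocks. Each point $x$ of a block carries a test $y_x$ with $A(x;y_x)=0$, and:*

*(a) Every point of $\mathcal K$ is close to tests from at most one block.*

*(b) Any collection of at least $N_0/8$ blocks supplies an admissible sequence of $R$ tests.*

The proof is in Appendix B. To finish Theorem 1, take $\delta=1024\varepsilon$ and let $\mathcal X$ be the union of the blocks. Consider a library for $\mathsf c(\mathcal X)$ with fewer than $N_0/2$ elements. Its profiles lie in $\mathcal K$. By (a), more than half the blocks have no test to which a library element is close. By (b), these blocks supply an admissible sequence.

Apply Proposition 4(a) to the original cluster and Proposition 4(b) to the library. The loss is at least $4\varepsilon$, which completes the proof of Theorem 1. ∎

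### 3.4 Complexity Analysis

Compression preserves (1), so it can be repeated, and the losses at successive scales add. Consider a binary hierarchy of clusters with $n$ leaves and depth $D$. Each leaf has a bounded number of states and actions, each parent is the union of its children, and the root is the whole world.

**Corollary 6.** *Suppose every cluster in the hierarchy has at most three bottlenecks. Values and a hierarchical policy that are $\varepsilon$-optimal at the root's bottlenecks can be computed in time $n\cdot\mathrm{poly}(D,\log H,1/\varepsilon)$. After a change to the rewards or transitions of one leaf, they can be recomputed in time $\mathrm{poly}(D,\log H,1/\varepsilon)$.*

**Proof.** Compress from the deepest level upward with $\delta=\varepsilon/(20(D+1))$. Once its children are compressed, a parent has at most six states. Its sets $\mathcal X_b$ can therefore be listed in time polynomial in the sizes of the children's libraries.

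Start each library with one action per bottleneck. While some contact $(x,y)$ has $A(x';y)<-\delta$ for all retained $x'$, add $x$. For each candidate $x$, this search is a linear program in at most four variables. By Proposition 3(b), there are $O(L/\delta+L^2)$ additions.

Proposition 2(a) bounds the loss at each level by $20\delta$. A change to a leaf affects only its ancestors. ∎

## 4. Transfer Learning

### 4.1 Detecting Transferability and Repairing a Library

For a cluster and a bottleneck $b$, define

$$\phi_b(\eta)=\max_{(\rho,p)\in\mathcal X_b}(\rho+p\cdot\eta).$$

This is the optimal value at $b$ of a single-cluster MDP in which arrival at $b_j$ pays a toll $\eta_j$ and returns the agent at once to $b$. Indeed, repeating one coarse action in that MDP has value $\rho+p\cdot\eta$. Condition (b) of Proposition 2 can therefore be checked locally.

In the following algorithm, identical clusters share a library, and libraries persist from task to task. Each starts with one arbitrary coarse action per bottleneck. Set $\delta=\varepsilon/(4k+8)$, where $\varepsilon\le1$.

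**Algorithm 1: Solution with transferred libraries.**

1. Solve the compressed world, obtaining $\widetilde V$.
2. For each cluster and bottleneck $b$, read the test $(v,\eta)$ from $\widetilde V$. Put $\eta'_j=\eta_j-\delta(\eta_j^2+|\eta_j|/m)$ and compute $\phi_b(\eta')$.
3. If $\phi_b(\eta')\le v+\delta$ everywhere, return the coarse solution.
4. Otherwise choose one violation. If $\phi_b(\eta')>2$, scale down the positive entries of $\eta'$ until $\phi_b(\eta')\in[3/2,2]$. Add a deterministic policy attaining $\phi_b(\eta')$ to the library, and return to step 1.

The scaling takes $O(\log H)$ bisection steps. This is because $\phi_b\le1$ when all tolls are nonpositive, and $\phi_b$ is $H$-Lipschitz in the maximum norm.

**Theorem 7.** *Run Algorithm 1 on any sequence of worlds of horizon $H$, each with at most $m$ clusters having $k$ bottlenecks. Every returned solution has loss at most $\varepsilon$. Over the entire sequence, each distinct cluster receives at most*

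$$O\big(F_k(\varepsilon,H,m)+\log^{k-1}H\big)$$

*additions to its library.*

**Proof.** The stopping rule is exactly condition (b) of Proposition 2, which gives the loss bound.

Consider an addition, and put $y=(v,\eta)$ and $y'=(\phi_b(\eta'),\eta')$. We have

$$
v+\delta\le\phi_b(\eta')\le2,\qquad \eta_j'\le\eta_j-\delta(\eta_j^2+|\eta_j|/m),\qquad |\eta_j'|\le2|\eta_j| .
$$

Every existing library action $x$ at $b$ satisfies $A(x;y)\le0$, and hence $A(x;y')\le-\delta T(x;y)$.

Now halve $y'$, and halve the coordinate $\rho$ of every profile in $\mathcal X_b$. The new policy and its test become a contact of this fixed halved set. All advantages are halved, and the tolerance of $x$ at the halved test is at most $T(x;y)$. So no earlier action $(\delta/4)$-serves that test.

Each addition therefore lies in a new class of the partition in Proposition 3(b), taken with parameter $\delta/4$. ∎

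The second term in Theorem 7 is absorbed by the first whenever $\varepsilon\le1/\log H$.

### 4.2 Transfer of Other Representations

One might try to save space by transferring potential operators, a smaller MDP with hidden states, or a fitted model. Call a bit string a *summary* of a cluster if it depends only on that cluster. A decoder is given the summaries and the rest of the world, and must output the optimal values at retained states to within $\varepsilon$.

**Theorem 8.** *In the range of Theorem 1, any such scheme uses $\Omega(F_k(\varepsilon,H,m))$ bits for some cluster. There is a scheme that uses $O(F_k(\varepsilon,H,m)\log(H/\varepsilon))$ bits.*

**Proof.** Use the blocks of Proposition 5 with $\delta=1024\varepsilon$. Two independent uniformly random collections $S,S'$ of blocks satisfy $|S\setminus S'|<N_0/8$ with probability at most $e^{-N_0/32}$. Hence there are $2^{\Omega(N_0)}$ collections for which no ordered pair does so.

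Associate with $S$ the cluster whose profiles are the union of its blocks. Given $S\ne S'$, take an admissible sequence from $S\setminus S'$. Every point in a block of $S'$ is close to its own test, so it is close to no test of this sequence. By Proposition 4, the two clusters give values at least $4\varepsilon$ apart in the same surroundings. Their summaries must differ.

For the upper bound, store a library of loss $\varepsilon/2$, rounding each coordinate of each profile down by at most $\varepsilon/(2k)$. Advantages under $\widetilde V$ change by at most $\varepsilon/2$. Comparison with $\widetilde V\pm\varepsilon/2$ finishes the proof. ∎

## 5. Related Work

### 5.1 Hierarchical Reinforcement Learning

The closest precedents are the abstract MDPs of Hauskrecht et al. (1998) and the policy caches of Parr (1998). Both seek local policies that are adequate for all boundary values, and both discuss meshes over those values. Parr also searches for inadequately covered values by linear programming, as in Corollary 6.

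Alternation between coarse and local problems appears in Dean and Lin (1995) and in the recompression algorithms of Bouvrie and Maggioni (2012). Algorithm 1 adds a new stopping rule and a bound over all tasks. Our compression follows the exact convention of Hauskrecht et al., whereas Bouvrie and Maggioni turn transitions that leave a cluster into self-loops.

Wen et al. (2020) bound planning error in terms of a supplied set of exit profiles. Junges and Spaan (2022) and Watanabe et al. (2024) use summaries of sub-MDPs in verification. We know of no earlier matching bounds on library size, and no earlier identification of the transition at four bottlenecks. A single problem of bounded treewidth can already be solved in nearly linear time (Dong et al., 2021), so the main content of Corollary 6 is reuse after a change.

### 5.2 Approximation and Perturbation

Lemma 9 below is the classical argument for approximating convex bodies (Dudley, 1974; Bronshtein and Ivanov, 1975), written with the parametrization of Minty (1962). Geometric grids and the counting of chains come from approximate Pareto sets (Papadimitriou and Yannakakis, 2000).

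The quadratic term in our tolerance plays the role of the total variance bound of Azar et al. (2013). The absolute-value term plays the role of entrywise perturbation bounds for Markov chains (O'Cinneide, 1993). Appendix B uses the refinement of the arithmetic–geometric mean inequality due to Aldaz (2009).

## 6. Discussion

The size of a transferable compression can be bounded independently of the cluster's interior. From four bottlenecks onward, however, it depends polynomially on how many other clusters are compressed, until that number reaches $\sqrt H$. The worlds of Proposition 4 explain the threshold. A nearly unbiased walk crosses about $\sqrt H$ rooms within the horizon, and small errors in its drift add up along the way.

These are worst-case results, and the constants depend on $k$. The hard clusters have many actions, and their surroundings vary in both rewards and transitions. It remains open to find the sharp rate when only the surrounding rewards change. It is also open whether wide doorways made of strongly connected states can be charged as single bottlenecks.

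## Appendix A. Selecting Policies: Proof of Proposition 3

It suffices to obtain $O(\delta)$ in place of $\delta$ in the serving inequalities, and then rescale $\delta$. Write a contact as

$$X=(1,\rho,p),\qquad Y=(-v,1,\eta),$$

so that $A=\langle X,Y\rangle$. Any two contacts satisfy

$$\langle X,Y\rangle=0,\qquad \langle X',Y\rangle\le0. \tag{3}$$

These relations persist when each vector is multiplied by its own positive factor.

**Lemma 9.** *Let a family of pairs in $\mathbb R^n\times\mathbb R^n$ satisfy (3). Suppose $X_l$ and $Y_l$ range over intervals of lengths $a_l$ and $b_l$. Then the family splits into at most $\prod_l(1+\sqrt{na_lb_l/\delta})$ classes, in each of which $\langle X',Y\rangle\ge-\delta$.*

**Proof.** By (3), $-\langle X',Y\rangle\le\langle X-X',Y-Y'\rangle$. Coordinates with $a_lb_l=0$ contribute nothing to the right side.

For any other coordinate, $Z_l=X_l/a_l+Y_l/b_l$ lies in an interval of length two. Divide it into $\lceil\sqrt{na_lb_l/\delta}\rceil$ equal parts. Within one part,

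$$(X_l-X_l')(Y_l-Y_l')\le\tfrac14a_lb_l(Z_l-Z_l')^2\le\delta/n .$$

Classify the pairs by these parts and sum over $l$. ∎

### A.1 Cells and chains

For a contact, let $P_j=2^{n_j}$ be the least power of two with $n_j\ge0$ and $P_j\ge p_j$. Thus $p_j>P_j/2$ unless $P_j=1$. Let $\sigma_j=1$ if $\eta_j\ge0$, and $\sigma_j=-1$ otherwise. Define

$$\lambda_j=P_j|\eta_j|,\qquad c=\max_j\lambda_j .$$

The *cell* of the contact is $(\sigma,(n_j)_j)$. A *chain* consists of cells with the same $\sigma$ whose indices differ by multiples of $2\sigma$, ordered in the direction $\sigma$. An index cube of side $h\ge 1$ meets $O(h^{d-1})$ chains. In particular, there are $O(L^{d-1})$ chains in all.

Suppose $(x',y')$ lies in a later cell of the same chain as $(x,y)$. Then $\sigma_j(p_j'-p_j)\ge P_j/4$ for every $j$, and so

$$
0\ge A(x';y)=\rho'-\rho+\eta\cdot(p'-p)\ge\rho'-\rho+c/4 . \tag{4}
$$

Call a contact *gentle* if $c\le8d$, and *steep* otherwise.

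### A.2 Gentle contacts

Let $c_Q$ be the supremum of $c$ over the gentle contacts in a cell $Q$. Telescoping (4) gives $\sum_Qc_Q\le4+8d$ along each chain.

Within a cell, the first coordinate of $X$ and the second coordinate of $Y$ are constant. The remaining coordinates have $a_lb_l\le c_Q$. Lemma 9 divides the gentle contacts of the cell into

$$O\big((1+\sqrt{c_Q/\delta})^d\big)$$

classes with $A\ge-\delta$. The total number of classes is $O(L+\sqrt{L/\delta})$ for $d=1$, and $O(L^d+L^{d-1}\delta^{-d/2})$ for $d\ge2$.

For part (a), take one profile from each class in the cells with $c_Q>\delta$. Group the remaining gentle contacts by their chain and by an interval of length $\delta$ containing $\rho$. From each group, take a contact in its latest cell. This choice satisfies $A\ge-(d+1)\delta$ throughout the group. Indeed, $\eta\cdot(p'-p)$ is nonnegative for earlier cells and at least $-d\delta$ in the same cell.

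This selects $O(\delta^{-1}+\delta^{-d/2})$ profiles per chain. For $d\geq2$, the total is $O(L^{d-1}\delta^{-d/2})$.

For $d=1$, every contact is gentle because $|p_1\eta_1|=|v-\rho|\le1$. We have obtained the bounds $O(1/\delta)$ and $O(L+\sqrt{L/\delta})$, whose minimum is $O(F_2)$. This proves the proposition for $k=2$.

### A.3 Steep contacts when $k\ge4$

By (4), a steep contact lies in the last occupied cell of its chain. Choose $j$ with $\lambda_j=c$. Then $P_j>1$ and $p_j|\eta_j|>c/2$. Since $|p\cdot\eta|\le1$, some $i\ne j$ satisfies

$$p_i|\eta_i|\ge c/(4d)>2 . \tag{5}$$

In particular $p_i>P_i/2$. These observations hold for all $d\ge2$.

Now let $d\ge3$, and put

$$
\Lambda_l=\min\{m,\sqrt{P_l}\},\qquad \theta=\max\{1,\max_l\lambda_l/\Lambda_l\}.
$$

Every profile $x'$ from the same cell has $T(x';y)\ge\theta/2$. To see this, suppose $\theta>1$ is attained at $l$. Then $p_l'>P_l/2$, so either $p'_l|\eta_l|/m\ge\theta/2$ or $p_l'\eta_l^2\ge\theta^2/2$.

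Let $u$ be the power of two with $u\le c/\theta<2u$. Then $1\le u\le\Lambda_j$, and $u\le4d\Lambda_i$ by (5). Group the steep contacts by their cell and by $(i,j,u)$. Multiply $X$ by $P_i/p_i$ and $Y$ by $u/c$.

Within a group, the $p_i$-coordinate of $X$ and the $\eta_j$-coordinate of $Y$ are now constant. The first two coordinates have $a_lb_l\le2$. The other $d-2$ coordinates have $a_lb_l\le2\min\{u,\Lambda_l\}$. Lemma 9 gives

$$
O\Big(\delta^{-d/2}\prod_{l\ne i,j}\min\{u,\Lambda_l\}^{1/2}\Big) \tag{6}
$$

classes. Undoing the scaling gives $A(x';y)\ge-2\theta\delta\ge-4\delta T(x';y)$ within each class.

Let $\Lambda_Q=\min_l\Lambda_l$. The product in (6) is $O(u^{(d-2)/2-1/4}\Lambda_Q^{1/4})$. If the minimum is attained at $i$ or $j$, this follows from $u\le4d\Lambda_Q$. Otherwise, use $\min\{u,\Lambda_Q\}\le\sqrt{u\Lambda_Q}$ in one factor.

The exponent of $u$ is positive, and $u\le2\Lambda$. Summing over $u,i,j$ therefore gives

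$$O\big(\delta^{-d/2}\Lambda^{(d-2)/2}(\Lambda_Q/\Lambda)^{1/4}\big)$$

classes in the cell $Q$.

Put $\ell=\log(2H/\Lambda^2)$. For an integer $h\ge0$, the cells with $\Lambda_Q\ge2^{-h}\Lambda$ lie in an index cube of side $O(\ell+h)$. At most $O((\ell+h)^{d-1})$ of them contain steep contacts. Since $\sum_h2^{-h/4}(\ell+h)^{d-1}=O(\ell^{d-1})$, the total number of steep classes is $O(F_k)$. Take one profile from each.

Finally, $L\le\ell+2\log\Lambda$ implies $L^{d-1}=O(\Lambda^{1/2}\ell^{d-1})$. The gentle contacts thus also fit within the claimed bounds.

### A.4 Steep contacts when $k=3$

By (5), both $p_1|\eta_1|$ and $p_2|\eta_2|$ exceed two. As $|p\cdot\eta|\le1$, the signs of $\eta_1$ and $\eta_2$ differ. By symmetry, we treat $\eta_1>0>\eta_2$.

Put $\tau=1/p_1\in[1/H,1]$, $\omega=1/|\eta_2|\in[1,H]$ and $g=\rho-v$. Multiply $X$ by $\tau$ and $Y$ by $\omega$. The third coordinate of $X$ and the fourth coordinate of $Y$ become constant. The inequality $\langle X-X',Y-Y'\rangle\ge0$ then reads

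$$
\tau\omega g+\tau'\omega'g'-\tau\omega'(\rho-v')-\tau'\omega(\rho'-v)\ge0 . \tag{7}
$$

Group the contacts into *tiles* according to $(\lfloor\log_2\tau\rfloor,\lfloor\log_2\omega\rfloor)$. For an occupied tile $Q$, define two quantities:

- $\nu_Q$ is the supremum of $\max\{-g,0\}$.
- $w_Q$ is the length of the smallest closed interval $I_Q$ containing all the intervals $[z-|g|/4,\ z+|g|/4]$, where $z=(\rho+v)/2$.

Note that $I_Q\subseteq[0,1]$. We claim that $\sum_Qw_Q=O(L)$.

First suppose $\tau'=a\tau$ and $\omega'=b\omega$ with $a,b\ge1$. Dividing (7) by $\tau'\omega'$ gives $g'\ge-3/\min\{a,b\}$. Along each diagonal of tiles, $\nu_Q$ is therefore bounded by a geometric sequence starting at the first occupied tile. Hence $\sum_Q\nu_Q=O(L)$.

Next suppose $\tau'=a\tau$ and $\omega'=\omega/b$ with $a,b\ge4$. Substituting $\rho-v'=g+g'-(\rho'-v)$ into (7) gives

$$\rho'-v\le\frac{b-1}{ab-1}\,g+\frac{a-1}{ab-1}\,g' .$$

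Both coefficients lie in $[0,1/4]$. Using $\rho'=z'+g'/2$ and $v=z-g/2$, we obtain

$$z'+|g'|/4-\nu_{Q'}\le z-|g|/4+\nu_Q .$$

Thus $\max I_{Q'}\le\min I_Q+\nu_Q+\nu_{Q'}$ whenever $Q'-Q$ is a positive multiple of $(3,-3)$. Along each such line of tiles, telescoping gives $\sum w_Q\le1+2\sum\nu_Q$. There are $O(L)$ lines, which proves the claim.

In a tile $Q$, choose $z_0\in I_Q$. All values of $\rho$ and $v$ in the tile lie within $2w_Q$ of $z_0$. Replace the first two coordinates of $X$ and $Y$ by

$$(\tau,\ \tau(\rho-z_0))\qquad\text{and}\qquad(\omega(z_0-v),\ \omega).$$

This preserves all inner products. Apply Lemma 9 with tolerance $\delta\tau_Q\omega_Q$, where $\tau_Q$ and $\omega_Q$ are the lower endpoints of the tile. It gives $O(1+w_Q/\delta)$ classes with $A\ge-\delta$. The total is $O(L^2+L/\delta)$, as part (b) requires.

For part (a), the tiles with $w_Q>\delta$ need $O(L/\delta)$ profiles. In all other tiles $|g|\le2\delta$. Group their contacts by the dyadic scale of $p_1$ and by an interval of length $\delta$ containing $\rho$. From each of these $O(L/\delta)$ groups, choose the profile $x'$ that minimizes $p_2'/p_1'$. For every contact in the group,

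$$
A(x';y)\ge\rho'-v+\frac{p_1'}{p_1}\,p\cdot\eta=(\rho'-\rho)+g-\frac{p_1'}{p_1}g\ge-7\delta .
$$

This completes the proof. ∎

## Appendix B. Hard Clusters: Proof of Proposition 5

### B.1 Two bottlenecks

Take $R=1$ and $w=\min\{\log(H-1),\ c_1/\delta\}$, where $c_1$ is a small constant. We may assume $w\ge2$. Let

$$
\mathcal K=\Big\{(\rho,p):\ 1\le p\le e^w,\ \ 0\le\rho\le\tfrac14+\tfrac{\log p}{4w}\Big\}.
$$

To a point $(\rho^0,p^0)$ of the upper boundary, assign the test

$$v=\rho^0-\frac1{4w},\qquad \eta=-\frac1{4wp^0}.$$

Each such test is admissible on its own. With $z=p/p^0$, all points of $\mathcal K$ satisfy $A\le-(z-1-\log z)/(4w)$, and $A=0$ at $(\rho^0,p^0)$.

Closeness therefore implies $z-1-\log z<\delta(4w+z)$. For small $c_1$, this forces $|\log z|\le C\sqrt{\delta w}$. Take as blocks single boundary points, spaced by $3C\sqrt{\delta w}$ in $\log p$. There are $\Omega(\sqrt{w/\delta})=\Omega(F_2)$ of them.

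### B.2 Three or more bottlenecks

Take $R=1$ if $d=2$, and $R=\min\{m,\lfloor c_2\sqrt H\rfloor\}$ if $d\ge3$. Set

$$
\beta=\frac1{4R},\qquad \alpha=\frac{1-2\beta}{d-1},\qquad P=192R^2,\qquad \ell_0=\log\frac{H-1}{2dP}.
$$

For small $c_2$ and large $H$, we have $\ell_0\ge1$. Moreover, $\ell_0=\Omega(\log H)$ if $d=2$. If $d\ge3$, then $R\asymp\Lambda$ and $\ell_0=\Omega(\log(2H/\Lambda^2))$.

Write $\zeta=3/8-\rho$. Let $\mathcal K$ consist of the profiles with $0\le\rho\le1/4$, $\sum_jp_j\le H-1$, and

$$
p_1\le P(8\zeta)^\beta\prod_{j=2}^d(p_j/P)^\alpha . \tag{8}
$$

The exponents sum to less than one, so $\mathcal K$ is convex.

Choose $\rho^0\in[0,1/4]$ and $p_2^0,\dots,p_d^0\in[P,Pe^{\ell_0}]$, and define $p_1^0$ by equality in (8). Then $P\le p_1^0\le2Pe^{\ell_0}$, so this point $x^0$ lies in $\mathcal K$. Assign it the test

$$
v=\tfrac34-\rho^0,\qquad \eta_1=\frac{\zeta^0}{\beta p_1^0},\qquad \eta_j=-\frac{\alpha\zeta^0}{\beta p_j^0}\quad(j\ge2).
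$$

It satisfies $v\in[1/2,3/4]$ and $|\eta_j|\le1/(128R)$ for all $j$.

**Profiles close to this test.** For $x\in\mathcal K$, put $z_0=\zeta/\zeta^0$ and $z_j=p_j/p_j^0$. Define

$$
E=\beta+\beta z_0+\alpha\sum_{j\ge2}z_j,\qquad
M=\beta+\beta\sqrt{z_0}+\alpha\sum_{j\ge2}\sqrt{z_j}.
$$

Direct substitution gives $A(x;y)=(\zeta^0/\beta)(z_1-E)$, which vanishes at $x^0$. By (8) and the arithmetic–geometric mean inequality, $z_1\le M^2$. Also,

$$
\Delta:=E-M^2=\beta(1-M)^2+\beta(\sqrt{z_0}-M)^2+\alpha\sum_{j\ge2}(\sqrt{z_j}-M)^2 ,
$$

and $R^{-1}\sum_jp_j|\eta_j|\le3E$.

Closeness (2) thus implies $\Delta\le8\beta\delta(1+3M^2+3\Delta)$. For small $\delta$, this gives $\Delta\le48\beta\delta(1+M^2)$. The first term of $\Delta$ then forces $M=1+O(\sqrt\delta)$. The other terms give, for a constant $C$,

$$
|\rho-\rho^0|\le C\sqrt\delta,\qquad |\log z_2|\le C\sqrt\delta,\qquad |\log(z_j/z_2)|\le C\sqrt{\delta/R}\quad(j\ge3). \tag{9}
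$$

**The blocks.** Put $h=3C\sqrt\delta$. Let $\mathcal U\subset[P,Pe^{\ell_0}]^{d-1}$ be a grid of vectors $(p_2,\dots,p_d)$, with spacing $h$ in $\log p_2$ and spacing $h/\sqrt R$ in each $\log(p_j/p_2)$. Then

$$|\mathcal U|=\Omega\big(\ell_0^{d-1}\delta^{-(d-1)/2}R^{(d-2)/2}\big).$$

Let $J=\lfloor1/(8h)\rfloor$, and call the intervals $[2ih,(2i+1)h]$, $0\le i<J$, *bands*. Any collection of at least $J/8$ bands has total length at least $1/128$. It therefore contains $R$ points at mutual distance at least $1/(128R)$. Fix such points for each of these finitely many collections. Call them, together with the left endpoints of the bands, *marked*.

For each vector in $\mathcal U$ and each band, form the block of points $x^0$ having that vector and a marked $\rho^0$ in that band. There are $N_0=J|\mathcal U|=\Omega(F_k)$ blocks.

Property (a) follows from (9) and the spacing. For (b), any $N_0/8$ blocks involve at least $J/8$ bands. The $R$ points fixed for those bands give tests whose levels are at least $1/(128R)$ apart. Since $|\eta_j|\le1/(128R)$, these tests form an admissible sequence when ordered by level. ∎
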